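\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\V{\mathcal V}
\def\cO{\mathcal O}
\def\N{\mathcal N}
\def\cS{\mathcal S}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{Termination Time of Opinion Dynamics with Symmetric Set-Based Confidence: Polynomial Bounds and Convex Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the set-based confidence opinion dynamics (SCOD), the confidence ball of the Hegselmann--Krause model is replaced by a set $\cO\subseteq\R^d$. Zabarianska and Proskurnikov proved that, without stubborn agents, the dynamics terminate whenever $\cO$ is a symmetric neighborhood of zero, and asked how long this takes. We study the worst case over symmetric sets containing the open unit ball, for $n$ non-stubborn agents starting in a ball of radius $\kappa$.

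For fixed $d$ and $\kappa$, the termination time is bounded by a polynomial in $n$, uniformly in $\cO$. The best possible degree is governed, from above and from below, by the largest number of convex layers of a separated point set in a ball. It is $\Theta(\kappa)$ on the line and $\Theta(\kappa^{3/2})$ in the plane. The lower bounds use specially constructed non-convex sets, which do not depend on $n$ or $\kappa$ and are star-shaped when $d\ge2$. If $\kappa$ may grow linearly with $n$, a single bounded confidence set on the line gives termination time $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}

In the Hegselmann--Krause (HK) model~\cite{HK}, each of $n$ agents repeatedly adopts the mean of the opinions close to its own. The process stops after $O(n^3)$ steps for scalar opinions~\cite{BBCN,MT} and after $O(n^4)$ steps for vector opinions compared in the Euclidean norm~\cite{Mar}. A quadratic lower bound on the line was proved in~\cite{WH}, and a recent preprint~\cite{cubic} gives a cubic one.

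Zabarianska and Proskurnikov~\cite{ZP} introduced a broader model, the SCOD, in which one agent trusts another if the difference of their opinions belongs to a prescribed set $\cO$. Finite-time termination survives if $\cO$ is symmetric and contains a ball around zero, however irregular it is elsewhere. Their proof gives no estimate of the time, and its dependence on $\cO$ and $n$ is among their open problems. Recent progress on another of these problems, concerning heterogeneous agents~\cite{ET,PZ}, deals with oscillations and leaves this question open.

The known polynomial bounds do not carry over. The scalar proofs use the fact that an isolated extreme cluster is never disturbed again, and the multidimensional ones use an energy tied to the Euclidean ball. The general theory of averaging over switching undirected graphs~\cite{Ch11,Ch18} leads to bounds of order $n^{O(n)}$, and exponentially slow examples exist when the graphs can be chosen freely~\cite{Ch11,OT}. In the SCOD, however, nearby agents are forced to interact, and the graph is a function of the opinion differences.

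\subsubsection*{Objectives} We ask what quantitative statement follows from the assumptions of~\cite{ZP} alone. The relevant parameter is the ratio $\kappa$ between the radius of a ball containing the initial opinions and the radius of a ball contained in $\cO$.

\subsubsection*{Contributions} For symmetric confidence sets containing the open unit ball, and without stubborn agents, we prove the following.

\noindent\emph{(i)} For fixed $d$ and $\kappa$, every such SCOD terminates in polynomial time. The degree is at most one more than the largest number of convex layers of a $1$-separated set in a ball of radius $\kappa+1$.

\noindent\emph{(ii)} This degree is optimal up to factors depending only on $d$, applied to the radius and to the number of layers. In each dimension, one non-convex confidence set, star-shaped if $d\ge2$, shows this for all $\kappa$. By the results of~\cite{CJK,ANW} on convex layers, the optimal degree is therefore $\Theta(\kappa)$ for $d=1$ and $\Theta(\kappa^{3/2})$ for $d=2$.

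\noindent\emph{(iii)} A bound on $\cO$ cannot replace the bound on the initial opinions. For one bounded set $\cO\subset\R$, termination can take $2^{\Omega(n)}$ steps.

\subsubsection*{Structure of the paper} Section~\ref{sec.model} defines the model and the layer number. Section~\ref{sec.main} states and discusses the results, which are proved in Section~\ref{sec.proofs}. Section~\ref{sec.concl} lists open problems.

\section{The Model Definition and Examples}\label{sec.model}

Throughout, $\|\cdot\|$ is the Euclidean norm and $B_\rho$ is the closed ball of radius $\rho$ centered at zero.

\subsubsection{\bf The SCOD} Let $\V$ be a set of $n$ agents with opinions $\xi^i(t)\in\R^d$, and let $0\in\cO\subseteq\R^d$. Agent $i$ \emph{trusts} the agents in $\N_i(t)=\{j:\xi^j(t)-\xi^i(t)\in\cO\}$, and
\begin{equation}\label{eq.scod}
\xi^i(t+1)=\frac1{|\N_i(t)|}\sum_{j\in\N_i(t)}\xi^j(t).
\end{equation}
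All agents obey~\eqref{eq.scod}, except in Example~\ref{ex.stub}.

\subsubsection{\bf Termination time} An agent \emph{rests} at time $t$ if everyone it trusts shares its opinion. The \emph{termination time} is the first time at which all agents rest. The state is then clustered, in the terminology of~\cite{ZP}, and never changes again. For an integer $\kappa\ge1$, let $T(\cO,n,\kappa)$ be the supremum of the termination time over all initial opinions in $B_\kappa$.

\subsubsection{\bf Convex layers} Remove from a finite set the vertices of its convex hull, and repeat until nothing is left. The sets removed are its \emph{convex layers}. A set is \emph{separated} if its points are at mutual distances at least $1$.

\begin{definition}
$L_d(\rho)$ is the largest number of convex layers of a separated subset of $B_\rho\subset\R^d$.
\end{definition}

Clearly $L_1(\kappa)=\kappa+1$. For $d\ge2$, consider sets of $\Theta(N)$ points in the unit ball with minimal distance $\Theta(N^{-1/d})$. They have $O(N^{3/4})$ layers if $d=2$ \cite[Theorem~1.3 and Lemma~2.3]{CJK} and $O(N^{2/d})$ layers in general~\cite[Theorem~1.6]{ANW}. For every $N$, some of them have $\Theta(N^{(2-2^{1-d})/d})$ layers \cite[Theorem~1.7 and its proof]{ANW}; the planar case is due to~\cite{CJK}. Every separated subset of $B_\rho$, $\rho\ge1$, extends to one with $\Theta(\rho^d)$ points, and adding points does not reduce the number of layers~\cite[Lemma~2.1]{CJK}. Hence, as $\rho\to\infty$ with $d$ fixed,
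\begin{equation}\label{eq.layers}
\begin{gathered}
L_2(\rho)=\Theta(\rho^{3/2}),\\
\Omega(\rho^{2-2^{1-d}})\le L_d(\rho)\le O(\rho^2).
\end{gathered}
\end{equation}

\subsection*{Resting Agents Can Be Woken Up}

In the scalar HK model, a resting extreme agent rests forever. The SCOD lacks this property.

\begin{example}
Let $\cO=(-1,1)\cup\{\pm2,\pm4\}$. The state $(0,3,5)$ is followed by $(0,4,4)$ and then by $(\frac83,\frac83,\frac83)$. The leftmost agent rests at time $0$ but not at time $1$.
\end{example}

With a stubborn agent, whose opinion is fixed, such an event can be postponed arbitrarily.

\begin{example}\label{ex.stub}
Let $\cO=(-1,1)\cup\{\pm2\}$. Place a stubborn agent at $0$ and ordinary agents at $1/2$ and $2+2^{-N-1}$. The second opinion equals $2^{-t-1}$ for $t\le N$. The third agent rests for $N$ steps and then jumps by $1$. Thus, with one stubborn agent, there is no uniform convergence rate even for fixed $\cO$, $n$ and $\kappa$.
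\end{example}

\section{The Worst-Case Termination Time}\label{sec.main}

We use the two assumptions of~\cite{ZP} on the confidence set, with the inner radius scaled to $1$.

\begin{assum}[\bf Symmetry]\label{as.sym}
$\cO=-\cO$.
\end{assum}
\begin{assum}[\bf Local Trust]\label{as.ball}
$\cO\supseteq\{\xi:\|\xi\|<1\}$.
\end{assum}

Under these assumptions, the equilibria are exactly the clustered states, and every trajectory reaches one in finite time~\cite[Theorem~1]{ZP}.

\subsection*{Main Results: Upper and Lower Bounds}

\begin{theorem}\label{thm.upper}
For every $d$ there is a constant $C_d$ with the following property. If $\cO\subseteq\R^d$ obeys Assumptions~\ref{as.sym} and~\ref{as.ball}, then for all $n$ and $\kappa$,
\[
T(\cO,n,\kappa)\le\big((2\kappa)^{C_d}\,n\big)^{L_d(\kappa+1)+1}.
\]
\end{theorem}

\begin{theorem}\label{thm.lower}
For every $d$ there is a set $\cO\subset\R^d$ that obeys Assumptions~\ref{as.sym} and~\ref{as.ball}, is star-shaped at zero if $d\ge2$, and has the following property. For each $\kappa\ge400d$ there is $c_1>0$ such that, for all large $n$,
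\[
T(\cO,n,\kappa)\ge c_1\,n^{(L-1)/(2d)},\qquad L=L_d\Big(\frac{\kappa}{400d}\Big).
\]
\end{theorem}

On the line, the constants improve and the set can be bounded.

\begin{theorem}\label{thm.line}
There is a symmetric set with $(-1,1)\subseteq\cO\subseteq(-8,8)$ for which, as $n\to\infty$,

(A) $T(\cO,n,\kappa)=\Omega(n^{\kappa/4-1})$ for every fixed $\kappa\ge5$;

(B) $T(\cO,n,n)\ge2^{\Omega(n)}$.
\end{theorem}

Define the optimal degree by
\[
\omega_d(\kappa)=\limsup_{n\to\infty}\frac{\log\sup_{\cO}T(\cO,n,\kappa)}{\log n},
\]
where $\cO\subseteq\R^d$ ranges over the sets obeying both assumptions. The three theorems and~\eqref{eq.layers} give the following.

\begin{corollary}
For $\kappa\ge5$ one has $\kappa/4-1\le\omega_1(\kappa)\le\kappa+3$. As $\kappa\to\infty$,
\[
\omega_2(\kappa)=\Theta(\kappa^{3/2}),
\]
and $\Omega(\kappa^{2-2^{1-d}})\le\omega_d(\kappa)\le O(\kappa^2)$ for every fixed $d\ge3$.
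\end{corollary}

\subsection{Discussion}

Theorem~\ref{thm.upper} needs no convexity, boundedness or measurability of $\cO$. After rescaling, it covers the HK model in every norm, the $\ell_p$ balls with $p<1$, and the stripes and thick crosses considered in~\cite{ZP}. Neither assumption can be dropped, since termination itself may then fail~\cite[Examples~2, 3 and~5]{ZP}.

Layers appear for the following reason. An extreme cluster can be woken up only $O(n)$ times, because each awakening shrinks the convex hull. Meanwhile, the agents inside form a smaller system of the same kind. Conversely, during one awakening an outer layer can undo the shrinking of the next layer, while itself moving by only $O(n^{-1/2})$. The layers then act as the digits of a counter.

The sets in Theorems~\ref{thm.lower} and~\ref{thm.line} are artificial. Each is the open unit ball with countably many segments added (points, if $d=1$). They show what the assumptions of~\cite{ZP} permit, and they give no lower bound for norm balls. For any particular $n$ and $\kappa$, however, the slow behavior also occurs for an open confidence set and an open set of initial states (Remark~\ref{rem.open}).

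\section{Technical Proofs}\label{sec.proofs}

We begin by showing that approximately nested hulls are also counted by the layer number. Put
\[
\delta=\frac1{2(\kappa+1)(2\kappa+1)^d}.
\]

\begin{lemma}\label{lm.chain}
Let $F_1,\dots,F_k\subset B_\kappa$ be nonempty disjoint sets whose union is separated. If every point of $F_{j+1}$ is within $\delta$ of $\conv F_j$ for all $j<k$, then $k\le L_d(\kappa+1)$.
\end{lemma}

\emph{Proof.} Comparing volumes gives $k\le(2\kappa+1)^d$. Let $F_1'=F_1$, and let $F'_{j+1}$ be the nearest-point projection of $F_{j+1}$ onto $\conv F_j'$. By induction, the points of $F_j$ move by at most $(j-1)\delta$. The new points therefore lie in $B_\kappa$ at mutual distances at least $1-2k\delta\ge\kappa/(\kappa+1)$.

When their union is peeled, no point of $F'_{j+1}$ is a vertex while all of $F'_j$ is present. So the union has at least $k$ layers. Dilate it by $(\kappa+1)/\kappa$. \hfill$\blacksquare$

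\subsection*{Part I: The Upper Bound}

Let Assumptions~\ref{as.sym} and~\ref{as.ball} hold. All opinions stay in $B_\kappa$. Put $\gamma=\delta/(2\kappa^2)$, and choose a set $\cS$ of at most $(48\kappa/\gamma)^d$ unit vectors such that every unit vector is within $\gamma/(16\kappa)$ of $\cS$. Define
\[
K=\frac{100\kappa|\cS|}{\gamma},\qquad f_u(x)=\langle u,x\rangle+\gamma\|x\|^2\quad(u\in\cS).
\]
Then $K\le(2\kappa)^{C_d}$ for a suitable $C_d$. Let $L=L_d(\kappa+1)$, and let $T\ge1$ be an integer such that at every time $t<T$ some agent does not rest. We show that $T\le(Kn)^{L+1}$.

\subsubsection*{\bf Step 1 - Episodes} An \emph{episode} is a pair $(U,I)$, where $U\subseteq\V$ and $I=[t_0,t_1)\subseteq[0,T)$ is a nonempty interval of times, such that throughout $I$ the agents outside $U$ rest and trust nobody in $U$. The set $U$ is nonempty. By symmetry, its agents average only among themselves during $I$. Hence
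\[
\rho_u(t)=\max_{i\in U}f_u(\xi^i(t)),\qquad h_u(t)=\max_{i\in U}\langle u,\xi^i(t)\rangle
\]
are nonincreasing on $[t_0,t_1]$.

Call $t\in I$ \emph{calm} if, for every $u\in\cS$, some agent of $U$ rests at time $t$ with an opinion $p_u$ satisfying
\begin{equation}\label{eq.calm}
f_u(p_u)\ge\rho_u(t)-\gamma/2.
\end{equation}

\subsubsection*{\bf Step 2 - At most $Kn^2$ times of an episode are not calm} This step adapts the two-step argument for the leftmost agent from~\cite{BBCN,MT}. Let $t_0<t<t_1$ and suppose that
\begin{equation}\label{eq.drop}
\rho_u(t-1)-\rho_u(t+1)<\frac{\gamma}{16n^2}.
\end{equation}
For $j\in U$ and $t-1\le s\le t+1$, put
\[
D_j(s)=\big(\rho_u(t-1)-f_u(\xi^j(s))\big)/\gamma\ge0.
\]
Since $f_u$ is quadratic, $D_j(s+1)$ is the mean over $l\in\N_j(s)$ of $D_l(s)+\|\xi^l(s)-\xi^j(s+1)\|^2$. Thus, for $s\in\{t-1,t\}$ and $l\in\N_j(s)$,
\begin{equation}\label{eq.def}
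D_l(s)+\|\xi^l(s)-\xi^j(s+1)\|^2\le nD_j(s+1).
\end{equation}

Let agent $i$ attain $\rho_u(t+1)$, so that $D_i(t+1)<1/(16n^2)$. By~\eqref{eq.def}, each $j\in\N_i(t)$ satisfies $D_j(t)<1/(16n)$ and $\|\xi^j(t)-\xi^i(t+1)\|<1/4$. Applying~\eqref{eq.def} again gives $\|\xi^l(t-1)-\xi^j(t)\|<1/4$ for all $l\in\N_j(t-1)$.

The agents of $Z=\bigcup_{j\in\N_i(t)}\N_j(t-1)$ are therefore at mutual distances less than $1$ at time $t-1$. As $\N_i(t)\subseteq Z$, Assumption~\ref{as.ball} yields $\N_j(t-1)=Z$ for every $j\in\N_i(t)$. These agents thus share one opinion at time $t$. So $i$ rests at time $t$, and $p_u=\xi^i(t)=\xi^i(t+1)$ satisfies~\eqref{eq.calm}.

The function $f_u$ varies by at most $3\kappa$ on $B_\kappa$, so the left-hand sides of~\eqref{eq.drop} sum to at most $6\kappa$. For each $u$, inequality~\eqref{eq.drop} therefore fails at most $96\kappa n^2/\gamma$ times. Summing over $u$ and adding the time $t_0$ proves the claim.

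\subsubsection*{\bf Step 3 - Splitting an episode} Let $t$ be calm. Choose the points $p_u$ and put $F=\{p_u:u\in\cS\}$. Let $x$ be the opinion of any agent of $U$ at time $t$.

First,~\eqref{eq.calm} gives $\langle u,x-p_u\rangle\le\gamma(\kappa^2+\frac12)$. For an arbitrary unit vector $v$ and its nearest $u\in\cS$, it follows that $\langle v,x-p_u\rangle\le\gamma(\kappa^2+\frac58)\le\delta$. Hence
\begin{equation}\label{eq.near}
\operatorname{dist}(x,\conv F)\le\delta.
\end{equation}

Second, if $x\ne p_u$, then $\|x-p_u\|\ge1$, because the agents at $p_u$ rest. With $g=u+2\gamma p_u$, we get
\[
\langle g,x-p_u\rangle=f_u(x)-f_u(p_u)-\gamma\|x-p_u\|^2\le-\gamma/2.
\]
Here $0<\|g\|\le2$. Let $v(u)\in\cS$ be nearest to $g/\|g\|$. Every agent of $U$ is then either at $p_u$ or in the half-space
\[
H_u=\{x:\langle v(u),x-p_u\rangle\le-\gamma/8\}.
\]

Let $t'\in I$ be the first time after $t$ at which the agents at some $p_u$ do not rest, with $t'=t_1$ if there is no such time. Before $t'$, the agents of $U$ in $H_u$ average among themselves, so they remain in $H_u$ up to and including time $t'$. Let $U'$ be obtained from $U$ by removing the agents located in $F$ at time $t$. Then $(U',[t,t'))$ is an episode. We call it a \emph{child} of $(U,I)$ and call $F$ its \emph{frame}. By~\eqref{eq.near} and convexity, the opinions of $U'$ stay within $\delta$ of $\conv F$ during $[t,t')$.

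Suppose that $t'<t_1$ and that the agents at $p_u$ do not rest at time $t'$. Then every agent of $U$ trusts someone in $H_u$, possibly itself. Consequently,
\begin{equation}\label{eq.wake}
h_{v(u)}(t'+1)\le h_{v(u)}(t')-\frac{\gamma}{8n}.
\end{equation}

Now scan $I$ from left to right. At the first calm time, create a child as above, and resume scanning at $t'$. The children have disjoint intervals, which cover all calm times. The sum $\sum_{v\in\cS}h_v$ decreases by at most $2\kappa|\cS|$ in total. By~\eqref{eq.wake}, there are at most $1+16\kappa|\cS|n/\gamma\le Kn$ children.

\subsubsection*{\bf Step 4 - Depth of the recursion} Start from the episode $(\V,[0,T))$, of depth $0$, and split recursively. Take an episode of depth $k$ and a time $t$ in it. Let $F_1,\dots,F_k$ be the frames along its line of descent.

At time $t$, the agents in each frame rest and trust no agent of the corresponding child. So the frames are disjoint and their union is separated. Let $F_{k+1}$ consist of the opinion at time $t$ of one agent of the last child; it is at distance at least $1$ from all frames. Each $F_{j+1}$ consists of opinions held during the $j$th child by its agents, and so lies within $\delta$ of $\conv F_j$. Lemma~\ref{lm.chain} gives $k\le L-1$.

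There are thus at most $2(Kn)^{L-1}$ episodes. Each $t<T$ is a non-calm time of the deepest episode containing it. Hence
\[
T\le2(Kn)^{L-1}Kn^2\le(Kn)^{L+1},
\]
which proves Theorem~\ref{thm.upper}. \hfill$\blacksquare$

\subsection*{Part II: The Lower Bounds}

We prescribe a long sequence of interaction graphs and then choose a confidence set that produces it.

\subsubsection*{\bf Step 1 - From graphs to a confidence set} Divide the agents into \emph{blocks}, each with a common initial opinion. A \emph{schedule} of length $T$ consists of the block sizes, the initial opinions and undirected graphs $G_0,\dots,G_{T-1}$ on the blocks. At step $t$, each block moves to the size-weighted mean of itself and its neighbors in $G_t$. Let $W(t)$ be the corresponding stochastic matrix, indexed by blocks. The \emph{length} of a pair of blocks at time $t$ is the distance between their opinions.

A schedule is \emph{admissible} if, for every $t<T$:

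(S1) $W(t)$ is invertible;

(S2) all non-edges of $G_t$, and at least one edge, have length greater than $1$;

(S3) every edge of $G_t$ has an endpoint that is isolated in none of the graphs;

(S4) every edge of $G_t$ of length $l\ge1$ has an endpoint whose column in $W(t)$ has all entries less than $1/l$.

\begin{lemma}\label{lm.real}
Consider countably many admissible schedules in $\R^d$. After arbitrarily small changes of the blocks' initial opinions, all of them are followed by the SCOD with one set $\cO$ obeying Assumptions~\ref{as.sym} and~\ref{as.ball}. Each resulting termination time is at least the length of the schedule.

The set $\cO$ is the open unit ball together with the segments $[-z,z]$ (the points $\pm z$, if $d=1$), where $z$ ranges over the opinion differences along the edges.
\end{lemma}

\emph{Proof.} Fix a schedule. Write its initial opinions as the rows of a matrix $Y$, and put $\Phi(t)=W(t-1)\cdots W(0)$. Take an edge $ij$ of $G_t$ and a non-edge $i'j'$ of $G_{t'}$. Their opinion differences are $fY$ and $gY$, where
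\[
f=(e_i-e_j)^\top\Phi(t),\qquad g=(e_{i'}-e_{j'})^\top\Phi(t').
\]
Both rows are nonzero by (S1). We claim that $g=\lambda f$ is impossible for $|\lambda|\le1$. For $t'=t$, this follows from (S1).

Suppose $g=\lambda f$ with $|\lambda|\le1$ and $t'>t$. Let $l=\|fY\|$. Then $|\lambda|l>1$ by (S2), so $l>1$, and (S4) applies to one endpoint, say $i$. Cancelling $\Phi(t)$ gives
\[
(e_{i'}-e_{j'})^\top Q=\lambda(e_i-e_j)^\top,\quad Q=W(t'-1)\cdots W(t).
\]
The entries of column $i$ of $Q$ are averages of those of column $i$ of $W(t)$, so they lie in $[0,1/l)$. Hence $|\lambda|=|Q_{i'i}-Q_{j'i}|<1/l$, a contradiction.

Suppose instead that $t'<t$. Then
\[
(e_{i'}-e_{j'})^\top=\lambda(e_i-e_j)^\top Q,\quad Q=W(t-1)\cdots W(t').
\]
Comparing $\ell_1$ norms shows that rows $i$ and $j$ of $Q$ have disjoint supports, whose union is $\{i',j'\}$. Each of these rows thus has a single positive entry. But by (S3), one of them has two positive entries in $W(t-1)$. These remain positive in $Q$, since all factors have positive diagonals. This proves the claim.

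Now perturb the matrices $Y$ of the different schedules independently, each uniformly in a ball so small that (S2) persists. Take an edge and a non-edge, from the same schedule or from different ones. If they come from one schedule and $g=\lambda f$, then $|\lambda|>1$, so $gY\notin[-fY,fY]$. Otherwise, the two differences have a joint density in $\R^{2d}$. Almost surely they are then non-parallel if $d\ge2$, and of different absolute values if $d=1$.

There are countably many such pairs. So, almost surely, $\cO$ contains all edge differences and no non-edge difference. By induction on time, the SCOD follows each schedule. By (S2), it does not terminate before the schedule ends. \hfill$\blacksquare$

\begin{remark}\label{rem.open}
For a single schedule, the non-edge differences lie at a positive distance from $\cO$. Adding a small open ball to $\cO$, in the Minkowski sense, gives an open symmetric set, star-shaped if $d\ge2$. It produces the same $T$ graphs for all nearby initial states of the $n$ agents.
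\end{remark}

\subsubsection*{\bf Step 2 - Scaffolds} Most agents will stay in large blocks near fixed points, arranged as follows.

\begin{definition}
A \emph{scaffold} of depth $k\ge1$ is a finite set $X$ of \emph{sites} in an affine subspace $\mathbb A\subseteq\R^d$ of positive dimension, partitioned into $F_0,\dots,F_k$ with $F_k=\{o\}$. Write $X_j=F_j\cup\dots\cup F_k$. Each site $x$ has a weight $\mu_x\in[1,2]$. Each $y\in F_j$, $j\ge1$, has a set of \emph{parents} $\Pi(y)\subseteq X_{j-1}\setminus\{y\}$. A \emph{link} is an unordered pair formed by a site and one of its parents, and its \emph{waypoint} is
\[
w_{xy}=\frac{\mu_xx+\mu_yy}{\mu_x+\mu_y}.
\]
For some $\ell,r,\Delta>0$ and $\eta\in(0,\frac15]$, we require:

(a) links have length at most $\ell$, and each site belongs to at most $\Delta$ links;

(b) for $y\in X_1$, the set $\conv\Pi(y)$ contains the closed ball of $\mathbb A$ with center $y$ and radius $r$;

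(c) for $j\ge1$, the links inside $X_j$ connect $X_j$;

(d) each site is at distance at least $1+5\eta$ from all other sites and from all waypoints.
\end{definition}

\begin{lemma}\label{lm.count}
There is $c_0=c_0(\ell,r,\Delta,\eta)\in(0,\frac12]$ with the following property. For every scaffold $X\subset B_\rho$ with these parameters and every $n\ge|X|/c_0$, some admissible schedule with $n$ agents has length at least
\[
\big(4c_0n/|X|\big)^{k/2}.
\]
Its initial opinions lie in $B_{\rho+2}$, and its edges have length at most $2\ell+1$.
\end{lemma}

Steps 3--5 prove this lemma. Set
\begin{gather*}
\Lambda=2\ell+1,\qquad \tau=\eta/\Lambda,\qquad\theta=r\tau/2,\\
m=\big\lfloor\sqrt{n/(3|X|)}\big\rfloor,\qquad\eps=\Lambda/m,\\
E=50\Delta\eps,\qquad q=\lfloor\theta/E\rfloor-2.
\end{gather*}
Since $r\le\ell$, we have $\theta\le\eta/4$. Also $q\ge A\sqrt{n/|X|}-4$, where $A=\theta/(50\sqrt3\,\Delta\Lambda)$. Taking $c_0=(A/6)^2$ gives
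\begin{equation}\label{eq.q}
q\ge2\sqrt{c_0n/|X|}\ge2.
\end{equation}
In particular, $7\eps\le E\le\theta$ and $m>\Lambda>2$.

At each site $x$ we place a \emph{heavy} block, also denoted by $x$, of size $M_x=\lceil\mu_xm^2\rceil\in[m^2,2m^2]$. We add a \emph{crew}, consisting of a \emph{relay} block $a$ of size $m$ and two \emph{couriers} of size $1$. This uses at most $3|X|m^2\le n$ agents. Any remaining agents form one block on the boundary of $B_{\rho+2}$, isolated in all graphs. All other blocks will stay in $\mathbb A$.

\subsubsection*{\bf Step 3 - Pulls and transfers} A state is \emph{in order} if every heavy block is within $\eta$ of its site. In Steps 3 and 4, we assume that each state to which a graph is applied is in order. Step 5 verifies this.

The crew is \emph{docked at $x$} if the couriers can be named $b,c$ so that
\[
\|\xi^a-\xi^x\|\le4\eps,\qquad\|\xi^b-\xi^x\|\le7\eps,
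\]
and $c$ is within $2\eta$ of the waypoint of some link at $x$. For a link $xy$, consider three graphs, with edge sets
\begin{align*}
P&=\{xa,\ xb,\ ab,\ ac,\ by\},\\
R_1&=\{xa,\ xb,\ ab,\ ay,\ bc,\ cy\},\\
R_2&=\{xb,\ ya,\ yb,\ yc\}.
\end{align*}
Let the crew be docked at $x$. A \emph{pull} is one application of $P$. A \emph{transfer} is $R_1$ followed by $R_2$.

In a docked state, and in the intermediate state described below, the five blocks $x,y,a,b,c$ lie within $\ell+2\eta$ of the site $x$. Their mutual distances are thus at most $\Lambda$. A block that is heavy or has a heavy neighbor therefore lands within $\Lambda(m+2)/m^2\le2\eps$ of the weighted mean of the heavy blocks in its average. This has three consequences:
\begin{itemize}
\item a heavy block moves by at most $2\eps$ per step;
\item a crew block with exactly one heavy neighbor lands within $4\eps$ of that neighbor's new opinion;
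\item a crew block adjacent to both $x$ and $y$ lands within $2\eps+\eta+\ell/m^2\le2\eta$ of $w_{xy}$.
\end{itemize}
The term $\ell/m^2$ accounts for the rounding of $M_x$ and $M_y$.

After $R_1$, the relay is near $w_{xy}$, courier $b$ is near $x$, and courier $c$ is near $y$, with the bounds just listed. After $R_2$, blocks $a$ and $c$ are near $y$, and $b$ is near $w_{xy}$. So a transfer docks the crew at $y$, with the couriers' names exchanged. It moves each of $x,y$ by at most $4\eps$.

After a pull, $a$ is near $x$ and $b$ is near $w_{xy}$. Courier $c$ lands within $\eps$ of the old opinion of $a$, and hence within $\eps+4\eps+2\eps$ of the new opinion of $x$. So the crew is docked at $x$ again, with the names exchanged.

Every schedule made of these moves is admissible:

(S1) On the five blocks, $W(t)$ is $I+\operatorname{Adj}(G_t)$ multiplied on both sides by positive diagonal matrices. Elsewhere it is the identity. Let $(I+\operatorname{Adj}(G_t))z=0$. For $P$ and $R_1$, subtracting row $x$ from rows $a$ and $b$ gives $z_c=z_y=0$. Rows $c$ and $y$ then give $z_a=z_b=0$, and row $x$ gives $z_x=0$. For $R_2$, rows $x$ and $b$ give $z_y=0$. Rows $a,c,y,x$ then give $z_a=z_c=z_b=z_x=0$ in turn.

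(S2) One crew block is within $2\eta$ of a waypoint. All other crew blocks and all heavy blocks are within $2\eta$ of sites, and blocks near the same site are adjacent. By (d), the remaining pairs of these blocks have length greater than $1$. This includes the edge $by$ of $P$ and $R_2$ and the edge $ay$ of $R_1$. The surplus block is at distance at least $2-2\eta>1$ from all others.

(S3) Every edge meets the crew, and crew blocks are never isolated.

(S4) In $P$, only $ac$ and $by$ have length at least $1$, and the couriers' columns have entries at most $1/m$. In $R_1$ and $R_2$, each of the five averages includes a heavy block, so all crew columns have entries at most $m/m^2$. Finally, $1/m<1/\Lambda$.

\subsubsection*{\bf Step 4 - Returning a block to its site} Repeated pulls move $y$ much faster than $x$. The use of a small block next to a large one, to weaken the force on the latter, comes from the slow HK configurations of~\cite{Kurz,WH}. Here the relay also serves to bring the couriers back.

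After a pull at time $t$,
\[
\xi^a(t+1)-\xi^x(t+1)=\frac{\xi^c(t)-\xi^x(t+1)}{M_x+m+2},
\]
and this vector has norm at most $\eps/m$. In a series of consecutive pulls, each pull after the first therefore moves $x$ by at most
\[
\frac{m\|\xi^a-\xi^x\|+\|\xi^b-\xi^x\|}{m^2}\le\frac{8\eps}{m^2}.
\]
So a series of at most $3m^2$ pulls moves $x$ by at most $26\eps$.

Meanwhile, each pull replaces $\xi^y$ by $(1-\beta)\xi^y+\beta\xi^b$, where $\beta=1/(M_y+1)$ and $\xi^b$ is within $33\eps$ of the initial opinion of $x$. Given $\lambda\in[0,\frac12]$, take the least $N\ge0$ with $1-(1-\beta)^N\ge\lambda$. Then $N\le M_y+1\le3m^2$, and the overshoot is at most $\beta\le\eps/\Lambda$. A series of $N$ pulls thus performs
\begin{equation}\label{eq.pull}
\xi^y\longmapsto(1-\lambda)\xi^y+\lambda\xi^x
\end{equation}
with error at most $34\eps$. Throughout the series, $y$ stays within $34\eps$ of the segment from its starting point to this target.

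Now let the crew be docked at $y\in X_1$, whose parents are $x_1,\dots,x_p$. Suppose that the current opinions $\zeta$ of $y$ and $\zeta_i$ of $x_i$ are within $\theta$ of their sites. By (b) and a comparison of support functions, $\conv\{\zeta_i\}$ contains the ball of $\mathbb A$ with center $y$ and radius $r-\theta\ge r/2$. This ball contains $y-\frac{1-\tau}{\tau}(\zeta-y)$, because $\theta/\tau=r/2$. Hence
\begin{equation}\label{eq.home}
y=(1-\tau)\zeta+\tau\sum_{i=1}^p\alpha_i\zeta_i
\end{equation}
for some $\alpha_i\ge0$ with sum $1$.

The \emph{reset} of $y$ is the following procedure. For $i=1,\dots,p$, transfer the crew to $x_i$, perform~\eqref{eq.pull} with $x=x_i$ and
\[
\lambda=\frac{\tau\alpha_i}{1-\tau+\tau(\alpha_1+\dots+\alpha_i)}\le\tau,
\]
and transfer the crew back to $y$.

Without errors, the opinion of $y$ after stage $i$ would be the mean of $\zeta,\zeta_1,\dots,\zeta_i$ with weights $1-\tau,\tau\alpha_1,\dots,\tau\alpha_i$. These means lie within $\tau(\ell+2\theta)\le\eta/2$ of $\zeta$, and the last one is the site $y$, by~\eqref{eq.home}. Earlier errors are not amplified by~\eqref{eq.pull}. Each stage adds at most $8\eps$ from the two transfers, $4\eps$ from the displacement of $x_i$ before the pulls, and $34\eps$ from the pulls. The total error is at most $46\Delta\eps\le E$.

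Therefore the reset leaves block $y$ within $E$ of its site. During the reset, this block stays within $\theta+\eta/2+E\le\eta$ of its site.

\subsubsection*{\bf Step 5 - The counter} Initially, the heavy blocks are at their sites and the crew is docked at $o$. For $0\le j<k$, a \emph{round of rank $j$} is defined as follows. Using transfers, the crew walks from $o$ around a spanning tree of $X_{j+1}$, which exists by (c), and crosses each tree link twice. It resets each site of $X_{j+1}$ at the first visit. Heavy blocks outside $X_j$ do not move in such a round.

Apart from its own reset, a heavy block takes part in at most $4\Delta$ transfers per round, and in at most $\Delta$ series of pulls as a parent. These move it by at most $(16+26)\Delta\eps\le E$.

Perform the rounds numbered $\nu=1,\dots,q^k-1$. Round $\nu$ has rank $k-1-s$, where $q^s$ is the highest power of $q$ dividing $\nu$. A block of $F_j$ is then reset exactly in the rounds with $q^{k-j}\mid\nu$. Among the other rounds, only those of rank $j$ can move it. There are at most $q-1$ of these between consecutive multiples of $q^{k-j}$.

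Outside its own resets, a heavy block is therefore within
\[
E+E+(q-1)E+E=(q+2)E\le\theta
\]
of its site. The four terms account for its last reset, the remainder of that round, the rounds of rank $j$, and the part of a round preceding its next reset.

Each estimate above uses only that the earlier states were in order and that the resets begun so far met their hypothesis. By induction on time, all states are in order and all resets meet their hypothesis.

Each round includes the reset of $o$ and so has at least two steps. The schedule thus has length at least $2(q^k-1)\ge q^k$. Together with~\eqref{eq.q}, this proves Lemma~\ref{lm.count}. \hfill$\blacksquare$

\subsubsection*{\bf Step 6 - Proof of Theorem~\ref{thm.lower}} Take a separated subset of $B_{\kappa/(400d)}$ with $L\ge2$ layers, and dilate it by $350d$. The result lies in $B_{7\kappa/8}$.

The affine hulls of the first $L-1$ layers are nested and have dimensions in $\{1,\dots,d\}$. So $k\ge(L-1)/d$ consecutive layers among them have the same affine hull $\mathbb A$. Call these $F_0,\dots,F_{k-1}$, and let $F_k=\{o\}$ consist of one point of the next layer.

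Fix a point $z$ interior to $\conv F_{k-1}$, where interiors are taken in $\mathbb A$. For each $j$, contract $F_j$ towards $z$ by the factor $(1-\epsilon_0)^j$, with $\epsilon_0>0$ small. Now each $F_j$, $j\ge1$, lies in the interior of $\conv F_{j-1}$, and all distances remain at least $\sigma=300d$.

By Steinitz's theorem (see~\cite{DGK}), an interior point of the convex hull of a set in dimension at most $d$ is interior to the hull of at most $2d$ of its points. Choose the parents $\Pi(y)\subseteq F_{j-1}$ of each $y\in F_j$ in this way. Keep only $o$ and its ancestors. Then (c) holds, and (a) and (b) hold for some $\ell,r,\Delta$.

We obtain (d) with $\eta=\frac15$ by choosing the weights in the order $F_0,F_1,\dots,F_k$. Let $x$ be a parent of $y$, with $\mu_x$ already fixed, and put $l=\|x-y\|\ge\sigma$. As $\mu_y$ runs over $[1,2]$, the waypoint moves monotonically along $[x,y]$ with speed
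\[
\frac{l\mu_x}{(\mu_x+\mu_y)^2}\ge\frac l9.
\]
Project the sites within distance $2$ of $[x,y]$ onto its line. The projections lie in an interval of length $l+4$ and are at least $\sqrt{\sigma^2-16}\ge\sigma/2$ apart. So there are at most $4l/\sigma$ such sites. Each is within distance $2$ of $w_{xy}$ for a set of values $\mu_y$ of measure at most $36/l$. Altogether, the parents of $y$ exclude a set of measure at most $2d\cdot144/\sigma<1$, so a suitable $\mu_y$ exists.

This scaffold does not depend on $n$. For all large $n$, Lemma~\ref{lm.count} gives an admissible schedule of length at least $c_1n^{k/2}$. It starts in the interior of $B_\kappa$, since $7\kappa/8+2<\kappa$. Apply Lemma~\ref{lm.real} to the schedules for all pairs $(\kappa,n)$ at once. \hfill$\blacksquare$

\subsubsection*{\bf Step 7 - Proof of Theorem~\ref{thm.line}} For $h\in(2,3]$ and $k\ge1$, put
\[
F_j=\{\pm h(k-j)\},\qquad\Pi(y)=\{y\pm h\},\qquad\mu_y=1.
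\]
This is a scaffold with $2k+1$ sites and parameters $\ell=r=h$, $\Delta=2$, $\eta=(h-2)/10$. Its schedules start in $B_{hk+2}$ and have edges of length at most $7$.

For (A), take $k=\lfloor(\kappa-3)/2\rfloor$ and $h=2+1/k$. Then $hk+2<\kappa$ and $k/2\ge\kappa/4-1$.

For (B), take $h=3$, so that $c_0$ is an absolute constant, and $k=\lfloor(c_0n-1)/2\rfloor$. For large $n$ we have $3k+2<n$, and the schedule has length at least $2^k$.

Apply Lemma~\ref{lm.real} to all these schedules at once, with perturbations so small that the edges stay shorter than $8$. \hfill$\blacksquare$

\section{Conclusions and Open Problems}\label{sec.concl}

On a bounded opinion space of fixed dimension, the finite-time termination theorem of~\cite{ZP} holds with a polynomial bound that is uniform in the confidence set. The degree of that bound must grow with the size of the space, linearly on the line and with exponent $3/2$ in the plane. Several questions remain.

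\subsubsection*{\bf The Exact Degree on the Line}
Our bounds on $\omega_1(\kappa)$ differ asymptotically by a factor of $4$. Does $\omega_1(\kappa)/\kappa$ converge, and to what limit?

\subsubsection*{\bf Simple Confidence Sets}
Our sets use ever finer distinctions between opinion differences as $n$ grows. How does the degree depend on $\kappa$ for a fixed finite union of intervals, or for the thick cross used in the numerical example of~\cite{ZP}?

\subsubsection*{\bf Growing Dimension}
The constant in Theorem~\ref{thm.upper} depends on $d$. For fixed $\kappa$, is there a polynomial bound in $n$ that holds in all dimensions simultaneously?

\begin{thebibliography}{99}
\bibitem{HK} R. Hegselmann and U. Krause, ``Opinion dynamics and bounded confidence: models, analysis, and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol.~5, no.~3, 2002.
\bibitem{BBCN} A. Bhattacharyya, M. Braverman, B. Chazelle, and H. L. Nguyen, ``On the convergence of the Hegselmann--Krause system,'' in \emph{Proc. ITCS}, 2013; arXiv:1211.1909.
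\bibitem{MT} S. Mohajer and B. Touri, ``On convergence rate of scalar Hegselmann--Krause dynamics,'' in \emph{Proc. ACC}, 2013; arXiv:1211.4189.
\bibitem{Mar} A. Martinsson, ``An improved energy argument for the Hegselmann--Krause model,'' \emph{J. Difference Equ. Appl.}, vol.~22, 2016.
\bibitem{WH} E. Wedin and P. Hegarty, ``A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann--Krause bounded confidence dynamics,'' \emph{Discrete Comput. Geom.}, vol.~53, 2015; arXiv:1406.0769.
\bibitem{cubic} ``A Hegselmann--Krause chain with cubic freezing time,'' arXiv:2612.23998, 2026.
\bibitem{ZP} I. Zabarianska and A. V. Proskurnikov, ``Opinion dynamics with set-based confidence: convergence criteria and periodic solutions,'' arXiv:2408.01753, 2024.
\bibitem{ET} S. R. Etesami and B. Touri, ``Heterogeneous Hegselmann--Krause dynamics need not converge,'' arXiv:2610.20783, 2026.
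\bibitem{PZ} A. V. Proskurnikov and I. Zabarianska, ``Cycles of arbitrary period in multidimensional heterogeneous Hegselmann--Krause dynamics,'' arXiv:2611.21656, 2026.
\bibitem{Ch11} B. Chazelle, ``The total $s$-energy of a multiagent system,'' \emph{SIAM J. Control Optim.}, vol.~49, 2011; arXiv:1004.1447.
\bibitem{Ch18} B. Chazelle, ``A sharp bound on the $s$-energy and its applications to averaging systems,'' arXiv:1802.01207, 2018.
\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``Degree fluctuations and the convergence time of consensus algorithms,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{CJK} I. Choi, W. Joo, and M. Kim, ``The layer number of $\alpha$-evenly distributed point sets,'' \emph{Discrete Math.}, vol.~343, 112029, 2020; arXiv:2006.02822.
\bibitem{ANW} G. Ambrus, P. Nielsen, and C. Wilson, ``New estimates for convex layer numbers,'' \emph{Discrete Math.}, vol.~344, 2021; arXiv:2006.03799.
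\bibitem{Kurz} S. Kurz, ``How long does it take to consensus in the Hegselmann--Krause model?'' arXiv:1405.5757, 2014.
\bibitem{DGK} L. Danzer, B. Gr\"unbaum, and V. Klee, ``Helly's theorem and its relatives,'' in \emph{Convexity}, Proc. Sympos. Pure Math., vol.~7, 1963.
\end{thebibliography}

\end{document}
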